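\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Rad}{Rad}

\title{Sharp Uniform Scaling Limits in AdamW-Trained Transformers:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gibson and Reisinger on the large-depth limit of transformers trained with AdamW. For depth $L$ and $H$ heads, they bound the distance of the forward and backward passes from a limiting system of ODEs, uniformly over bounded inputs, by $\mathcal O(L^{-1}+L^{-1/3}H^{-1/2})$ in root mean square. Under the same assumptions, we obtain $\mathcal O(L^{-1}+(LH)^{-1/2})$, which is optimal. As in their theorem, the constant does not depend on the number of tokens, and for Blockwise AdamW it does not depend on the embedding or head dimension. The main step is a summation by parts in depth. Besides elementary ODE theory, the proof uses only Doob's inequality and the scalar contraction principle.
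\end{abstract}

\section{Introduction}
Infinite-depth limits replace a large random network by a deterministic differential equation. To describe the network on unseen data, the approximation must hold for all inputs at once. For a transformer, the dimension of the input space grows with the number of tokens, so a union bound over a net of inputs is expensive. Gibson and Reisinger \cite[Theorem~7]{GR} showed that the uniform error nevertheless admits a bound that is independent of the number of tokens. Their rate is slower than the one known for finitely many inputs \cite{Chizat}, and they left this gap open. Theorem~\ref{thm:main} below contains their result and closes the gap, by a much shorter argument.

\subsection{Setup}
We write $|\cdot|$ for the Euclidean or Frobenius norm. For a tuple of vectors, such as the tokens $x=(x^1,\dots,x^N)\in(\R^d)^N$, we write $\|\cdot\|$ for the largest Euclidean norm of a member. Averages over tokens are denoted by $\av_j=N^{-1}\sum_{j=1}^N$.

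An attention head has parameters $\theta=(\theta_Q,\theta_K,\theta_V,\theta_O)\in(\R^{k\times d})^4$. Given an inverse temperature $\beta>0$, put $A=\beta\theta_K^\top\theta_Q$ and $U=\theta_O^\top\theta_V$. The output of the head at token $i$ is
\begin{equation}\label{eq:f}
f^i(x,\theta)=\av_j p_{ij}Ux^j,\qquad
p_{ij}=\frac{\exp(s_{ij})}{\av_{j'}\exp(s_{ij'})},\qquad
s_{ij}=\langle x^j,Ax^i\rangle .
\end{equation}
On an input $y\in(\R^d)^N$, the unmasked attention-only transformer computes
\begin{equation}\label{eq:forward}
\bar x_0=y,\qquad \bar x_{r+1}=\bar x_r+\frac1{LH}\sum_{h=1}^H f(\bar x_r,\theta_r^h),\qquad 0\le r<L .
\end{equation}

\subsection{Related Work}
Chizat \cite{Chizat} proved the rate $L^{-1}+(LH)^{-1/2}$ for residual networks with i.i.d.\ initialisation, on a finite training set. He couples each unit to a copy trained by the limiting model, and propagates the error by Gr\"onwall's lemma and an induction over training steps. Both \cite{GR} and this paper follow that scheme. The related works \cite{CCM1,CCM2,GR2} study the dependence on the embedding dimension for two-layer perceptron blocks trained by variants of gradient descent. Our description of a trained head as a function of a history of states also appears in \cite{GR2}, and is akin to the skeleton maps of \cite{CCM1}.

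The closest work is \cite{GR}, which contains the only earlier proof of the theorem that we know. We use none of its lemmas, but we keep two of its ideas. The first, which builds on Xie and Li \cite{XL}, is that weight decay confines the parameters to a fixed compact set. The second is to use symmetrisation and contraction to reduce attention to multilinear forms, with averages over tokens costing nothing. In \cite{GR} these forms are then estimated by freezing the trajectory on groups of layers, and the choice of group size produces the exponent $1/3$.

The rules we use for Rademacher averages are standard; see \cite{LT,BM}. It is also known that bounded monotone scalar sequences have Rademacher averages of square-root order, because they are mixtures of step sequences; see, for example, \cite{LB}. Our summation by parts is a matrix-valued form of that observation.

\subsection{Our Contributions}
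\begin{itemize}
\item We bound the sampling error simultaneously along \emph{all} sequences of states with bounded total variation (Proposition~\ref{prop:max}). One summation by parts replaces the grouping of layers and gives the optimal rate.
\item Cutting a sequence off outside an interval keeps its variation bounded, so the maximum over layers needs no separate argument. We also work in mean square throughout. The multivariate contraction, Gaussian comparison and bounded differences steps of \cite{GR} are therefore not needed.
\item We fix the training data and treat the limit as a finite-dimensional ODE in the norm $\|\cdot\|$. This removes the McKean--Vlasov flow, its measurability theory, and the differentiation of attention with respect to a measure.
\end{itemize}

\section{Attention and its Derivatives}\label{sec:attention}
A \emph{state} is a pair $z=(x,a)\in(\R^d)^N\times(\R^d)^N$. Backpropagation through one head is described by the Hamiltonian $\mathcal H(z,\theta)=\av_i\langle a^i,f^i(x,\theta)\rangle$ and its derivatives
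\[
b^i(z,\theta)=N\nabla_{x^i}\mathcal H(z,\theta),\qquad g(z,\theta)=\nabla_\theta\mathcal H(z,\theta).
\]
To compute them, set
\begin{equation}\label{eq:q}
c_{ij}=\langle a^i,Ux^j\rangle,\qquad q_{ij}=p_{ij}\big(c_{ij}-\av_{j'}p_{ij'}c_{ij'}\big).
\end{equation}
We have $\mathcal H=\av_i\av_jp_{ij}c_{ij}$ and $\mathrm dp_{ij}=p_{ij}(\mathrm ds_{ij}-\av_{j'}p_{ij'}\,\mathrm ds_{ij'})$, so that $\mathrm d\mathcal H=\av_i\av_j(p_{ij}\,\mathrm dc_{ij}+q_{ij}\,\mathrm ds_{ij})$. Reading off the coefficients gives
\begin{align}
b^i&=\av_j\big(p_{ji}U^\top a^j+q_{ij}A^\top x^j+q_{ji}Ax^j\big),\label{eq:b}\\
g&=\big(\beta\theta_KG,\ \beta\theta_QG^\top,\ \theta_OJ,\ \theta_VJ^\top\big),\label{eq:g}
\end{align}
where $G=\av_i\av_jq_{ij}\,x^j(x^i)^\top$ and $J=\av_i\av_jp_{ij}\,a^i(x^j)^\top$. We abbreviate $F(z,\theta)=(f(x,\theta),b(z,\theta))$, and note that $F(0,\theta)=0$.

\begin{lemma}\label{lem:lip}
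Let $R,R_\theta>0$. On $\{\|z\|\le R,\ |\theta|\le R_\theta\}$, the maps $F$ and $g$ are bounded by $C_R$ and are $C_R$-Lipschitz, where $C_R$ depends only on $R,R_\theta,\beta$. Here $z,F$ are measured by $\|\cdot\|$ and $\theta,g$ by $|\cdot|$. Moreover, for $|\theta|\le R_\theta$,
\[
\|f(x,\theta)\|\le R_\theta^2\|x\|\quad\text{for all }x,\qquad
\|b(x,a,\theta)\|\le C_R\|a\|\quad\text{for }\|x\|\le R\text{ and all }a .
\]
\end{lemma}
\begin{proof}
On the given set, $|s_{ij}|\le M:=\beta R_\theta^2R^2$. Formulas \eqref{eq:f} and \eqref{eq:q}--\eqref{eq:g} consist of a fixed number of sums, products and averages, the exponential on $[-M,M]$, and the reciprocal on $[e^{-M},e^M]$. Each operation preserves the class of bounded Lipschitz maps. No dependence on $N,d,k$ arises, since averaging increases neither a bound nor a Lipschitz constant, and $|\cdot|$ is submultiplicative. The last two estimates hold because $p_{ij}\ge0$, $\av_jp_{ij}=1$, and $b$ is linear in $a$.
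\end{proof}

\section{Uniform Scaling Limits in Transformers}
The optimiser splits $\theta$ into \emph{blocks}. For AdamW \cite{LH}, each scalar entry is a block. For Blockwise AdamW \cite{XML}, in the form used in \cite{GR}, the blocks are the four matrices. The three assumptions of this section are those of \cite{GR}.

\begin{assumption}\label{ass:init}
The initial parameters $\theta^h_{r,0}$ are i.i.d.\ with law $\pi$. Under $\pi$, every block has norm at most $1/\lambda$, where $\lambda>0$ is the weight decay.
\end{assumption}

\subsection{The Adjoint Variable}
The loss is a function $\ell(\mu_{\bar x_L})$ of the empirical measure of the output tokens, where $\mu_x=\av_j\delta_{x^j}$.

\begin{assumption}\label{ass:loss}
The loss has a Lions derivative $\partial_\mu\ell$. For each $R>0$ there are $K_\ell(R)$ and $\Lambda_\ell(R)$ such that
\[
|\partial_\mu\ell(\mu)(v)|\le K_\ell(R),\qquad
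|\partial_\mu\ell(\mu)(v)-\partial_\mu\ell(\mu')(v')|\le\Lambda_\ell(R)\big(|v-v'|+W_2(\mu,\mu')\big)
\]
for all points $v,v'$ of, and probability measures $\mu,\mu'$ on, the closed ball of radius $R$.
\end{assumption}

Put $\ell'(x)=(\partial_\mu\ell(\mu_x)(x^i))_{i=1}^N$, which is $N$ times the gradient of $x\mapsto\ell(\mu_x)$. Since $W_2(\mu_x,\mu_{x'})\le\|x-x'\|$, the map $\ell'$ is bounded by $K_\ell(R)$ and is $2\Lambda_\ell(R)$-Lipschitz on $\{\|x\|\le R\}$. We need nothing else about the loss. The adjoint variable $\bar a_r$ is $N$ times the gradient of the loss in $\bar x_r$, and obeys
\begin{equation}\label{eq:backward}
\bar a_L=\ell'(\bar x_L),\qquad \bar a_r=\bar a_{r+1}+\frac1{LH}\sum_{h=1}^Hb(\bar z_r,\theta_r^h),\qquad \bar z_r:=(\bar x_r,\bar a_{r+1}).
\end{equation}
The gradient of the loss in $\theta_r^h$, multiplied by $LH$, is $g(\bar z_r,\theta_r^h)$.

\subsection{Continuous Time Models}
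In the limit, the heads at depth $t\in[0,1]$ have a law $\nu_t$, and the state $z_t=(x_t,a_t)$ solves
\begin{equation}\label{eq:ode}
x_t=y+\int_0^t\!\!\int f(x_s,\theta)\,d\nu_s(\theta)\,ds,\qquad
a_t=\ell'(x_1)+\int_t^1\!\!\int b(z_s,\theta)\,d\nu_s(\theta)\,ds .
\end{equation}
The inner integrals are the fields called $\Gamma$ and $\mathcal K$ in \cite{GR}. When needed, we display the input $y$ and the training step $\tau$, as in $z^y_{t,\tau}$ and $\bar z^y_{r,\tau}$.

\subsection{Parameter Updates}
\begin{assumption}\label{ass:data}
The batch at step $\tau\ge0$ consists of i.i.d.\ inputs $y_{\tau,1},\dots,y_{\tau,B}$ with $\|y_{\tau,n}\|\le R_0$ almost surely. The data are independent of the initial parameters.
\end{assumption}

Fix $0<\beta_1\le\beta_2<1$, $\varepsilon>0$ and step sizes $\eta_\tau\in(0,1/\lambda)$. The bias-corrected moving averages of AdamW have weights $\omega_{j,\tau}(\alpha)=\alpha^{\tau-j}/(1+\alpha+\dots+\alpha^{\tau-1})$, $1\le j\le\tau$, which sum to one. A block with gradients $g_1,\dots,g_\tau$ is updated by
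\begin{equation}\label{eq:adam}
\theta_\tau=(1-\eta_\tau\lambda)\theta_{\tau-1}-\eta_\tau\frac{m}{\sigma+\varepsilon},\qquad
m=\sum_{j=1}^\tau\omega_{j,\tau}(\beta_1)g_j,\qquad
\sigma=\Big(\sum_{j=1}^\tau\omega_{j,\tau}(\beta_2)|g_j|^2\Big)^{1/2}.
\end{equation}

A \emph{history} is a family of states $\mathbf z=(z^{(j,n)})_{0\le j<\tau,\,1\le n\le B}$. Let $\Phi_\tau(\theta,\mathbf z)$ be the head $\theta_\tau$ obtained from $\theta_0=\theta$ by applying \eqref{eq:adam} to every block, with gradients
\[
g_{j+1}=\frac1B\sum_{n=1}^Bg(z^{(j,n)},\theta_j).
\]
Each model supplies its own histories, $\bar{\mathbf z}_r=(\bar z^{y_{j,n}}_{r,j})_{j<\tau,n}$ and $\mathbf z_t=(z^{y_{j,n}}_{t,j})_{j<\tau,n}$. The parameters used at step $\tau$ are then defined recursively by
\begin{equation}\label{eq:train}
\theta^h_{r,\tau}=\Phi_\tau(\theta^h_{r,0},\bar{\mathbf z}_r),\qquad
\nu_{t,\tau}=\Phi_\tau(\cdot,\mathbf z_t)_\#\pi .
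\end{equation}

\subsection{Main Results}
From now on, we fix any realisation of the data with all $\|y_{\tau,n}\|\le R_0$, and $\E$ averages over the initialisation. The estimates below thus hold almost surely in the data. Fix also a number $T$ of training steps.

Let $\kappa=(1-\beta_2)^{-1/2}$, and let $\Theta$ be the compact set of heads whose blocks all have norm at most $\kappa/\lambda$. On $\Theta$ we have $|\theta|\le R_\theta$, where
\[
R_\theta=2\sqrt{dk}\,\kappa/\lambda\quad\text{for AdamW},\qquad R_\theta=2\kappa/\lambda\quad\text{for Blockwise AdamW}.
\]
The letter $C$ denotes constants that depend only on $\beta,\beta_2,\lambda,\varepsilon,T,R_0,R_\theta,K_\ell,\Lambda_\ell$, and $C_R$ may also depend on $R$. In particular, $C$ is independent of $L,H,N,B$, and for Blockwise AdamW it is independent of $d,k$.

We compare each head with the head that starts at the same point but is trained by the limiting model,
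\[
\hat\theta^h_{r,\tau}=\Phi_\tau(\theta^h_{r,0},\mathbf z_{r/L}).
\]

\begin{lemma}\label{lem:param}
Under Assumptions \ref{ass:init}--\ref{ass:data}, for $0\le\tau\le T$,
\[
\E\Big[\max_{r,h}|\theta^h_{r,\tau}-\hat\theta^h_{r,\tau}|^2\Big]\le C\Big(\frac1{L^2}+\frac1{LH}\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:init}--\ref{ass:data}, for $0\le\tau\le T$,
\[
\E\Big[\sup_{t\in[0,1]}\ \sup_{\|y\|\le R_0}\Big(\|\bar x^y_{\lfloor Lt\rfloor,\tau}-x^y_{t,\tau}\|^2+\|\bar a^y_{\lceil Lt\rceil,\tau}-a^y_{t,\tau}\|^2\Big)\Big]\le C\Big(\frac1{L^2}+\frac1{LH}\Big).
\]
\end{theorem}

Since $\|\cdot\|$ is a maximum over tokens and $(LH)^{-1}\le L^{-2/3}H^{-1}$, these statements imply Lemma~6 and Theorem~7 of \cite{GR}. The constants there also depend on $\beta$ and $K_\ell$, through the a priori bound on the adjoint. Our rounding of $t$ is the interpolation of \cite{GR}, with the adjoint at $t=0$ understood as $\bar a_0$.

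\begin{remark}\label{rem:sharp}
Neither term can be improved. Take $N=d=k=1$, $y=R_0=\lambda=1$, $\tau=0$, $\theta_Q=\theta_K=0$ and $\theta_O=1$, so that $f(x,\theta)=\theta_Vx$. If $\theta_V=1$, then $x_1-\bar x_L=e-(1+1/L)^L\ge1/(2L)$. If $\theta_V$ is a uniform sign, then $x_1=1=\E\bar x_L$, and $\E|\bar x_L-x_1|^2=(1+L^{-2}H^{-1})^L-1\ge1/(LH)$.
\end{remark}

\subsection{Sketch Proof}
The complete proof is in the appendices. AdamW keeps the heads in $\Theta$ and is Lipschitz in the history (Appendix~\ref{app:adam}). Hence the limiting trajectories are bounded and Lipschitz in depth, uniformly in the input (Appendix~\ref{app:wp}).

The heads $\hat\theta^h_{r,\tau}$ are independent, so their sampling error can be symmetrised into a sum of $LH$ terms with random signs. Suppose first that each term is a bilinear form in the tokens, such as $s_{ij}$. Summation by parts bounds the sum by the total variation of the trajectory, up to a constant, times the maximum of a matrix random walk. This walk does not involve the input, and its size is $\sqrt{LH}$. The field $F$ is built from bilinear forms by a fixed number of operations, each of which preserves this bound (Appendix~\ref{app:max}). A deterministic Gr\"onwall argument then controls all other errors by the sampling error (Appendix~\ref{app:proof}).

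\section{Conclusion and Future Work}
For AdamW-trained transformers, the large-depth limit holds uniformly over bounded inputs at the same rate as for a single input. The probabilistic estimate uses only that the limiting trajectories have bounded variation in depth. Our constants grow with the number of training steps, and we do not address bounds that are uniform in training time.

\appendix

\section{Background Material}\label{app:background}
Sums over $r,h$ run over $0\le r<L$ and $1\le h\le H$. Let $\xi_r^h$ be independent uniform signs, independent of everything else. For a bounded set $S\subset\R^{L\times H}$ of arrays, define
\[
\Rad(S)=\Big(\E_\xi\sup_{v\in S}\Big|\sum_{r,h}\xi_r^hv_r^h\Big|^2\Big)^{1/2}.
\]
Operations on arrays act entrywise. Thus $\varphi(S)=\{(\varphi(v^h_r))_{r,h}:v\in S\}$ and $SS'=\{(v_r^hw_r^h)_{r,h}:v\in S,\ w\in S'\}$, and likewise for $S\pm S'$. The convex hull is denoted by $\conv$. We use two textbook inequalities.
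\begin{itemize}
\item \emph{Doob's inequality} \cite[Section~4.4]{Durrett}. A non-negative submartingale $(Y_l)_{l\le n}$ satisfies $\E\max_lY_l^2\le4\E Y_n^2$.
\item \emph{The contraction principle} \cite[Theorem~4.12]{LT}, for the second moment. If $\varphi:\R\to\R$ is $\Lambda$-Lipschitz and $\varphi(0)=0$, then $\Rad(\varphi(S))\le2\Lambda\Rad(S)$.
\end{itemize}
Every supremum inside an expectation in this paper is a supremum of continuous functions of the heads and signs. It is therefore lower semicontinuous, and so measurable.

\section{Stability of AdamW}\label{app:adam}
The map $\Phi_\tau$ is continuous because $\varepsilon>0$.

\begin{lemma}\label{lem:adam}
Let $\theta\in\Theta$ and $\tau\le T$. Then $\Phi_\tau(\theta,\mathbf z)\in\Theta$ for every history $\mathbf z$. If $\|\mathbf z\|,\|\mathbf z'\|\le R$, then
\[
|\Phi_\tau(\theta,\mathbf z)-\Phi_\tau(\theta,\mathbf z')|\le C_R\|\mathbf z-\mathbf z'\|.
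\]
\end{lemma}
\begin{proof}
Consider one block. As functions of $\mathbf g=(g_1,\dots,g_\tau)$, the quantity $m$ in \eqref{eq:adam} is linear and $\sigma$ is a norm. Since
\[
\omega_{j,\tau}(\beta_1)\le\beta_1^{\tau-j}\le\beta_2^{\tau-j}\le\kappa^2\omega_{j,\tau}(\beta_2),
\]
Jensen's inequality gives $|m|\le\kappa\sigma$. Hence $\rho:=m/(\sigma+\varepsilon)$ satisfies $|\rho|\le\kappa$. The new block $\theta_\tau$ is a convex combination of $\theta_{\tau-1}$ and $-\rho/\lambda$, and the first claim follows by induction.

For two gradient sequences,
\[
|\rho(\mathbf g)-\rho(\mathbf g')|
=\frac{\big|m(\mathbf g-\mathbf g')+\rho(\mathbf g')\big(\sigma(\mathbf g')-\sigma(\mathbf g)\big)\big|}{\sigma(\mathbf g)+\varepsilon}
\le\frac{2\kappa}\varepsilon\,\sigma(\mathbf g-\mathbf g').
\]
Squaring and summing over blocks gives $|\rho(\mathbf g)-\rho(\mathbf g')|\le(2\kappa/\varepsilon)\max_j|g_j-g_j'|$ for the whole head. Let $\delta_\tau=\max_{j\le\tau}|\theta_j-\theta_j'|$, where $\theta_j,\theta_j'$ are the iterates along $\mathbf z,\mathbf z'$. Lemma~\ref{lem:lip} and $\eta_\tau<1/\lambda$ yield $\delta_\tau\le\delta_{\tau-1}+C_R(\delta_{\tau-1}+\|\mathbf z-\mathbf z'\|)$. As $\delta_0=0$, the second claim follows.
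\end{proof}

\section{Well-Posedness of the Continuous-Time Model}\label{app:wp}
\begin{lemma}\label{lem:wp}
The system \eqref{eq:ode}, \eqref{eq:train} has a unique solution. For $\tau\le T$ and $\|y\|\le R_0$, the norms $\|z_t\|$, $\|\bar x_r\|$ and $\|\bar a_r\|$ are at most $C$. Both $z_t$ and
\[
V_t:=\int F(z_t,\theta)\,d\nu_{t,\tau}(\theta)=\int F\big(z_t,\Phi_\tau(\theta,\mathbf z_t)\big)\,d\pi(\theta)
\]
are $C$-Lipschitz in $t$.
\end{lemma}
\begin{proof}
Suppose that the trajectories have been constructed at all steps before $\tau$. Then $\Phi_\tau(\theta,\mathbf z_t)$ is continuous on $\Theta\times[0,1]$, with values in $\Theta$. By Lemma~\ref{lem:lip}, the forward field is continuous in $t$, locally Lipschitz in $x$, and bounded by $R_\theta^2\|x\|$. The forward equation therefore has a unique solution, and $\|x_t\|\le R_1:=R_0\exp(R_\theta^2)$. Given this solution, the backward equation is linear, with continuous coefficients of operator norm at most $C_{R_1}$. It has a unique solution, and $\|a_t\|\le K_\ell(R_1)\exp(C_{R_1})$. This completes the induction, with bounds that do not depend on $\tau$.

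The recursions \eqref{eq:forward} and \eqref{eq:backward} obey the same bounds, since their heads lie in $\Theta$ and $(1+c/L)^L\le e^c$ for $c\ge0$. Finally, $\|\dot z_t\|=\|V_t\|\le C$, so $z_t$ and $\mathbf z_t$ are $C$-Lipschitz. By Lemmas~\ref{lem:lip} and~\ref{lem:adam}, so is $V_t$.
\end{proof}

\section{A Maximal Inequality over Sequences of Bounded Variation}\label{app:max}
Call $S\subset\R^{L\times H}$ \emph{$M$-small} if all entries of its arrays lie in $[-M,M]$ and $\Rad(S)\le M\sqrt{LH}$.

\begin{lemma}\label{lem:small}
If $S$ and $S'$ are $M$-small, then
\[
\conv S,\qquad S\pm S',\qquad \exp S,\qquad 1/\conv(\exp S),\qquad SS'
\]
are $M'$-small, where $M'$ depends only on $M$.
\end{lemma}
\begin{proof}
The bounds on the entries are clear. We have $\Rad(\conv S)=\Rad(S)$ and $\Rad(S\pm S')\le\Rad(S)+\Rad(S')$. Next, let $\varphi$ be $\Lambda$-Lipschitz on a compact interval $I$ that contains all entries of a set $S''$. Extend $\varphi$ continuously by a constant on each side of $I$. The contraction principle for $\varphi-\varphi(0)$ gives
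\[
\Rad(\varphi(S''))\le2\Lambda\Rad(S'')+\sqrt{LH}\,\max_I|\varphi| .
\]
Apply this to $e^t$ on $[-M,M]$, and then to $1/t$ on $[e^{-M},e^M]$. For products, apply it to $t^2/4$ on $[-2M,2M]$ and use $vw=(v+w)^2/4-(v-w)^2/4$.
\end{proof}

Let $\mathcal V_R$ be the set of sequences of states $\zeta=(\zeta_0,\dots,\zeta_L)$ with $\zeta_L=0$ and $\sum_{r<L}\|\zeta_{r+1}-\zeta_r\|\le R$. Such sequences satisfy $\|\zeta_r\|\le R$.

\begin{proposition}\label{prop:max}
If $\vartheta_r^h$ are independent random elements of $\Theta$, then
\[
\E\sup_{\zeta\in\mathcal V_R}\Big\|\sum_{r,h}\big(F(\zeta_r,\vartheta_r^h)-\E F(\zeta_r,\vartheta_r^h)\big)\Big\|^2\le C_R\,LH .
\]
\end{proposition}
\begin{proof}
In the first two steps the heads are fixed, and only the signs are random.

\medskip\noindent\emph{Step One: Summation by parts.}
Let $A_r^h,U_r^h$ be the matrices of the head $\vartheta_r^h$, and put $M_r^h=(A_r^h,U_r^h)\in\R^{d\times2d}$, so that $|M_r^h|\le C$. Let $S$ consist of all arrays $(\langle W_r,M_r^h\rangle)_{r,h}$, where $W_0,\dots,W_L\in\R^{d\times 2d}$ satisfy
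\[
W_L=0,\qquad\sum_{r<L}|W_{r+1}-W_r|\le R':=2R(R+1).
\]
The entries of these arrays are bounded by $CR'$. With $\Sigma_l=\sum_{r\le l}\sum_h\xi_r^hM_r^h$, we have
\[
\Big|\sum_{r,h}\xi_r^h\langle W_r,M_r^h\rangle\Big|
=\Big|\sum_{l<L}\langle W_l-W_{l+1},\Sigma_l\rangle\Big|
\le R'\max_{l<L}|\Sigma_l| .
\]
The right-hand side does not involve $W$. Since $|\Sigma_l|$ is a submartingale,
\[
\E_\xi\max_{l<L}|\Sigma_l|^2\le4\E_\xi|\Sigma_{L-1}|^2=4\sum_{r,h}|M_r^h|^2\le C\,LH .
\]
Thus $S$ is $C_R$-small.

\medskip\noindent\emph{Step Two: From bilinear forms to attention.}
Take $\zeta\in\mathcal V_R$ and a unit vector $u\in\R^d$. Let each of $(v_r)$ and $(w_r)$ be one of the $2N$ component sequences of $\zeta$ or the constant sequence $u$, with at least one of the first kind. Then $v_Lw_L^\top=0$, and
\[
\sum_{r<L}|v_{r+1}w_{r+1}^\top-v_rw_r^\top|\le(R+1)\sum_{r<L}\big(|v_{r+1}-v_r|+|w_{r+1}-w_r|\big)\le R'.
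\]
Choosing $W_r=(v_rw_r^\top,0)$ or $(0,v_rw_r^\top)$ shows that the arrays $\langle v_r,A_r^hw_r\rangle$ and $\langle v_r,U_r^hw_r\rangle$ belong to $S$.

Now regard each scalar function of $(z,\theta)$ as an array, by evaluating it at $(\zeta_r,\vartheta_r^h)$. We have just shown that, for all $i,j$,
\[
s_{ij},\quad c_{ij},\quad\langle u,Ux^j\rangle,\quad\langle u,U^\top a^j\rangle,\quad\langle u,A^\top x^j\rangle,\quad\langle u,Ax^j\rangle\quad\text{belong to }S .
\]
An average over tokens is a convex combination, and $0\in S$. Formulas \eqref{eq:f}, \eqref{eq:q} and \eqref{eq:b} therefore give
\begin{align*}
p_{ij}&\in S_p:=(\exp S)\,\big(1/\conv(\exp S)\big),\\
q_{ij}&\in S_q:=S_p\,\big(S-\conv(S_pS)\big),\\
\langle u,f^i\rangle,\ \langle u,b^i\rangle&\in S_F:=\conv(S_pS+S_qS+S_qS).
\end{align*}
These three sets do not depend on $\zeta,u,i,j$, and they are $C_R$-small by Lemma~\ref{lem:small}. The norm $\|\cdot\|$ of a state is the supremum of its components tested against unit vectors $u$. Hence
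\begin{equation}\label{eq:signed}
\E_\xi\sup_{\zeta\in\mathcal V_R}\Big\|\sum_{r,h}\xi_r^hF(\zeta_r,\vartheta_r^h)\Big\|^2\le\Rad(S_F)^2\le C_R\,LH .
\end{equation}

\medskip\noindent\emph{Step Three: Symmetrisation.}
Let $(\tilde\vartheta_r^h)$ be an independent copy of $(\vartheta_r^h)$. By Jensen's inequality, the expectation in the statement is at most
\[
\E\sup_{\zeta\in\mathcal V_R}\Big\|\sum_{r,h}\big(F(\zeta_r,\vartheta_r^h)-F(\zeta_r,\tilde\vartheta_r^h)\big)\Big\|^2 .
\]
Exchanging any $\vartheta_r^h$ with its copy preserves the joint law, so we may multiply the summands by the signs $\xi_r^h$. By the triangle inequality, the result is at most four times the bound in \eqref{eq:signed}.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Lemma \ref{lem:param}}\label{app:proof}
Fix $\tau\le T$, and omit $\tau$ and $y$ from the states and heads. Define
\[
e^x_r=\|\bar x_r-x_{r/L}\|,\qquad e^a_r=\|\bar a_r-a_{r/L}\|,\qquad
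E_\tau=\sup_{\|y\|\le R_0}\max_{0\le r\le L}(e^x_r+e^a_r),\qquad
D_\tau=\max_{r,h}|\theta_r^h-\hat\theta_r^h|,
\]
and let
\[
\Delta_\tau=\sup_{\|y\|\le R_0}\ \max_{0\le l\le l'\le L}\Big\|\frac1{LH}\sum_{l\le r<l'}\sum_hF(z_{r/L},\hat\theta_r^h)-\int_{l/L}^{l'/L}V_t\,dt\Big\| .
\]

\medskip\noindent\emph{Step One: The sampling error.}
The limiting model is deterministic because the data are fixed. The heads $\hat\theta_r^h\in\Theta$ are therefore independent, and $\E F(z_{r/L},\hat\theta_r^h)=V_{r/L}$. By Lemma~\ref{lem:wp}, replacing the integral in $\Delta_\tau$ by $L^{-1}\sum_{l\le r<l'}V_{r/L}$ costs at most $C/L$. By the same lemma, all the sequences
\[
\zeta_r=z_{r/L}\,\mathbf 1_{\{l\le r<l'\}},\qquad 0\le r\le L,
\]
lie in a single set $\mathcal V_C$, whatever $y,l,l'$ are. Since $F(0,\theta)=0$, Proposition~\ref{prop:max} gives
\begin{equation}\label{eq:delta}
\E\Delta_\tau^2\le C\Big(\frac1{L^2}+\frac1{LH}\Big).
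\end{equation}

\medskip\noindent\emph{Step Two: Propagation through the layers.}
All states are bounded by $C$ and all heads lie in $\Theta$, so $F$ and $\ell'$ are $C$-Lipschitz where we use them. Sum \eqref{eq:forward} over $r<l$, sum \eqref{eq:backward} over $r\ge l$, and subtract \eqref{eq:ode} at $t=l/L$. In each summand, replace $(\bar z_r,\theta_r^h)$ by $(z_{r/L},\hat\theta_r^h)$, noting that $\|\bar a_{r+1}-a_{r/L}\|\le e^a_{r+1}+C/L$. This yields
\begin{align*}
e^x_l&\le\Delta_\tau+CD_\tau+\frac CL\sum_{r<l}e^x_r,\\
e^a_l&\le\Delta_\tau+C\Big(D_\tau+\max_{r\le L}e^x_r+\frac1L\Big)+\frac CL\sum_{l<r\le L}e^a_r .
\end{align*}
Apply the discrete Gr\"onwall lemma forwards to the first inequality, and then backwards to the second. We obtain
\begin{equation}\label{eq:E}
E_\tau\le C\big(\Delta_\tau+D_\tau+L^{-1}\big).
\end{equation}

\medskip\noindent\emph{Step Three: Propagation through training.}
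We have $D_0=0$. For $\tau\ge1$, the two histories satisfy $\|\bar{\mathbf z}_r-\mathbf z_{r/L}\|\le\max_{j<\tau}E_j+C/L$, so Lemma~\ref{lem:adam} gives
\[
D_\tau\le C\Big(\max_{j<\tau}E_j+L^{-1}\Big).
\]
Together with \eqref{eq:E}, an induction on $\tau\le T$ shows that
\[
E_\tau+D_\tau\le C\Big(L^{-1}+\sum_{j=0}^{\tau}\Delta_j\Big).
\]
By \eqref{eq:delta}, it follows that $\E(E_\tau+D_\tau)^2\le C(L^{-2}+(LH)^{-1})$, which proves Lemma~\ref{lem:param}. Finally, $z_t$ is $C$-Lipschitz, so passing from grid points to all $t\in[0,1]$ adds at most $C/L$ to each error. This proves Theorem~\ref{thm:main}. \qed

\end{document}
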